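# On the Strong Phase Transition of Rank Aware Thresholding for Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recovery guarantee for Rank Aware Row Thresholding (RART), or discrete MUSIC, assumes that the row-sparse matrix is independent of the Gaussian sensing matrix. This letter asks how many measurements per nonzero row a greedy algorithm needs when the row-sparse matrix may be chosen after the sensing matrix. For very sparse problems whose rank is large compared with $\log n$ and at most a small power of the sparsity $k$, the answer is exactly four. With $(4+\eta)k$ measurements, a whitened and iterated form of RART recovers, in polynomial time, every matrix whose $k$ nonzero rows are in general position. With $(4-\eta)k$ measurements, every greedy selection algorithm misses the entire support of some such matrix, although $2k$ measurements make the solution unique. Both statements are unconditional. We also prove a low coordinate degree lower bound at the same threshold, which is evidence that no polynomial-time algorithm does better.

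*Keywords:* Compressed Sensing, Multiple Measurement Vectors, Rank Aware, Thresholding, MUSIC, Strong Phase Transition, Quiet Planting

## 1. Introduction

Independent columns in a row-sparse matrix carry separate information about its support, and rank aware algorithms turn that information into a reduction in the number of measurements. The theorems which quantify this reduction fix the target matrix and then draw the sensing matrix. They describe a *weak* phase transition. A sensing matrix that is built once and reused calls for the *strong* phase transition, where one draw must serve every target.

In this letter, we locate the strong phase transition of greedy rank aware recovery for very sparse problems. It lies at $k/m=1/4$, strictly inside the region $k/m\le 1/2$ where the solution is unique. On one side we give an algorithm that succeeds for every target in general position, whatever its dynamic range. On the other side we construct targets that are ideal by the standards of the average case theory and that no greedy algorithm can find.

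### 1.1. Row-sparse Approximation

Let $r\le k<m<n$, let $A\in\mathbb R^{m\times n}$, and let $Y=AX$, where $S=\mathrm{rowsupp}(X)$ has at most $k$ elements. We write $A_S$ for the columns of $A$ indexed by $S$ and $X_{(S)}$ for the corresponding rows of $X$. Let $\mathcal X(k,r)$ be the set of $n\times r$ matrices with exactly $k$ nonzero rows in *general position*, meaning that any $r$ of them are linearly independent.

A *Gaussian* matrix has i.i.d. $\mathcal N(0,1)$ entries; the scale is immaterial. For Gaussian $A$, almost surely every $k$-row-sparse $X$ of rank $r$ is determined by $Y$ once $m\ge 2k-r+1$ [2, 3]. Throughout, measurements are noiseless and running times count exact arithmetic operations.

### 1.2. Rank Awareness on Average and in the Worst Case

RART computes an orthonormal basis $U=\mathrm{orth}(Y)$ and keeps the $k$ indices with the largest *scores* $\|A_j^*U\|_2^2$. It is the discrete MUSIC algorithm [4], applied without assuming $r=k$. Blanchard, Leedy, and Wu [1] gave the recovery condition

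$$m\ge \frac{C}{\nu_X(A)}\,k\left(\frac{\log(n/\epsilon)}{r}+1\right),\qquad \nu_X(A)=\frac{\min_{i\in S}\|A_i^*U\|_2^2}{\max_{i\in S}\|A_i^*U\|_2^2},\tag{1}$$

for $X\in\mathcal X(k,r)$ and a Gaussian $A$ *independent of* $X$, with failure probability $\epsilon$. They call $\nu_X(A)$ the orthogonalized coherence. Blanchard and Davies [5] had obtained the same bound without $\nu_X(A)$ for rank aware pursuits, also under independence.

Since $\nu_X(A)$ already measures an interaction between $X$ and $A$, one might hope that it accounts for everything a badly placed target can do. We will see that it does not.

The published rank-deficient guarantees for efficient algorithms that hold for all targets rest on coherence or restricted isometry conditions [3, 6, 7, 8]. The best dependence on rank that we know is due to Kim, Wang, Nguyen, and Shim [8], whose condition for Rank Aware Order Recursive Matching Pursuit (RA-ORMP) is

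$$\delta_{k+1}<\frac{\sqrt r}{\sqrt{k+r/4}+\sqrt{r/4}}.$$

For $r\le k/2$ this requires at least order $k\log(n/k)$ measurements.

A factor of four appears in Stojnic's strong threshold for $\ell_{2,1}$ minimization with long blocks [9]. That model applies a dense Gaussian matrix to all $nr$ unknowns. Its conclusion does not transfer to $Y=AX$, where $\ell_{2,1}$ minimization gains nothing from rank in the worst case [3].

### 1.3. Selection Algorithms and Whitened Thresholding

Our lower bound applies to the following class of greedy methods.

**Definition 1.1.** A *selection algorithm* repeats the following step. From $Y$ and the columns selected so far, it forms an arbitrary measurable function $\phi:\mathbb R^m\to\mathbb R$. It then selects the unselected column maximizing $\phi(A_j)$, with ties going to the smallest index. Its output is supported on the selected indices. No limit is placed on computation.

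Thresholding, RART, simultaneous OMP, RA-OMP, and RA-ORMP are selection algorithms. So are iterative hard thresholding and CoSaMP, with $O(k)$ selections per iteration.

Our algorithm applies the RART score after a change of metric. For a set $L$ of accepted indices, let $P$ be the orthogonal projection onto $\mathrm{col}(A_L)^\perp$. For weights $w\ge0$ vanishing on $L$, put

$$\Sigma=\sum_j w_jPA_jA_j^*P,\quad \tilde A=(\Sigma^\dagger)^{1/2}A,\quad \tilde Y=(\Sigma^\dagger)^{1/2}Y,\quad s_j=\|\tilde A_j^*\,\mathrm{orth}(\tilde Y)\|_2^2.\tag{2}$$

These quantities are recomputed whenever $w$ or $L$ changes. Call $I$ a *starting set* if $A_jA_j^*\preceq A_IA_I^*$ for every $j$. The set $\{1,\dots,n\}$ always qualifies.

---

**Algorithm 1** Whitened Rank Aware Row Thresholding (WRART)

**Input:** $Y$, $A$, a rank $r$, a tolerance $\gamma\in(0,1]$, a starting set $I$
**Output:** a row-sparse matrix $\hat X$

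1. Set $c=(1,\dots,1)$ and $L=\emptyset$.
2. Set $d=\mathrm{rank}(PY)$. If $d<r$, go to Step 6.
3. Set $w_j=1/c_j$ for $j\in I\setminus L$, and $w_j=0$ otherwise.
4. Let $j\notin L$ maximize $s_j/c_j$. If $\langle c,w\rangle s_j>(1+\gamma)dc_j$, increase $w_j$ by $\gamma/(2\|\tilde A_j\|_2^2)$, add $j$ to $I$, and repeat this step.
5. Replace each $c_j$ by $c_j(1-w_j/\|w\|_\infty)$, set $L=\{j:c_j=0\}$, and return to Step 2.
6. Set $T=\{j:A_j\in\mathrm{col}[A_L\ \ Y]\}$, $\hat X_{(T)}=A_T^\dagger Y$, and $\hat X_{(T^c)}=0$.

---

**Remark 1.2.** Step 4 is a variant of Wynn's sequential method for optimal experimental design [10]. Related log-determinant and orthogonally weighted criteria for joint sparsity appear in [11, 12]. Lowering the costs $c_j$ of promising indices is in the spirit of reweighted $\ell_1$ minimization [13]. Step 6 is subspace augmented MUSIC [6, 14].

The main result is Theorem 4.1. For $n\ge k^4$ and $\log n\ll r\le k^{1/7}$, it says that a selection algorithm making at most $n^{2/3}$ selections can recover all of $\mathcal X(k,r)$ if $\lim m/k>4$, and cannot if $1<\lim m/k<4$.

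The constant has a simple explanation. A column unrelated to $Y$ has score about $r$. By aligning $X$ with the bottom singular vectors of $A_S$, one can push the average score on $S$ down to about

$$\frac rk\,\sigma_{\min}^2(A_S)\approx r\left(\sqrt{m/k}-1\right)^2 .$$

This exceeds $r$ exactly when $m>4k$.

## 2. Worst Case Analysis of WRART

We begin with the reason RART must be modified.

**Proposition 2.1.** *Fix $\eta>0$ and let $k\to\infty$ with $\log k=o(r)$, $n\ge2k$, and $k<m\le(1-\eta)k^2/r$. For Gaussian $A$, with probability tending to one there is an $X\in\mathcal X(k,r)$ with $\nu_X(A)=1-o(1)$ on which RART fails.*

*Proof.* Fix disjoint sets $S$ and $J$ of sizes $k$ and $r$, and let $X_{(S)}=A_S^\dagger A_J$. Given $A_S$, this matrix has a density, so it is in general position almost surely. Moreover $\mathrm{col}(Y)$ is a uniformly random $r$-dimensional subspace of $\mathrm{col}(A_S)$. By $\chi^2$ concentration and a union bound, all scores on $S$ equal $(1+o(1))mr/k$. For $j\in J$, the projection of $A_j$ onto $\mathrm{col}(A_S)$ is a column of $Y$. The score of $j$ therefore has the $\chi^2_k$ law and exceeds those on $S$ with probability tending to one. □

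The analysis of WRART uses a null space property that may fail in a few directions. For $v\in[0,\infty)^n$, let

$$\mathcal K_v=\{z\in\ker A:\mathrm{supp}(z)\subset\mathrm{supp}(v)\},\qquad \|z\|_v^2=\sum_{v_j>0}z_j^2/v_j .$$

**Definition 2.2.** The matrix $A$ has the *rank aware null space property* $\mathrm{RNSP}(M,p)$ if, for every $v\ge0$ with $\|v\|_1\le M$, the inequality $\|z\|_2\le\|z\|_v$ holds on a subspace of codimension at most $p$ in $\mathcal K_v$.

For $p=0$ this is the inequality $\|z\|_1\ge\sqrt M\|z\|_2$ on $\ker A$, studied by Kashin and by Garnaev and Gluskin; see [15].

The next two lemmas are deterministic. The first bounds the work in Step 4.

**Lemma 2.3.** *In each round, Step 4 makes at most $12\gamma^{-2}m\log n$ updates.*

*Proof.* Let $\Sigma_0$ be the value of $\Sigma$ after Step 3, and let $\omega=\langle c,w\rangle$. Initially $1\le\omega\le n$. We have $PA_jA_j^*P\preceq c_j\Sigma_0$ for every $j$. This is immediate for $j\in I$. For $j\notin I$ it follows from $c_j=1$ and the starting set property. Hence, throughout the round,

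$$\Sigma_0\preceq\Sigma\preceq\omega\Sigma_0,\tag{3}$$

and we may regard $\Sigma$ as an invertible operator on $\mathrm{col}(PA)$.

Let the $d$ columns of $R$ be a basis of $\mathrm{col}(PY)$, and set $\Phi=\log\det(R^*\Sigma^{-1}R)$. An update by $\xi=\gamma/(2\|\tilde A_j\|_2^2)$ multiplies $\det\Sigma$ by $1+\gamma/2$. By the Sherman–Morrison formula, it changes $\Phi$ by

$$\log\left(1-\frac{\xi s_j}{1+\gamma/2}\right)\le-\frac{1+\gamma}{1+\gamma/2}\,d\,\frac{\xi c_j}{\omega}\le-\left(1+\frac\gamma3\right)d\log\frac{\omega+\xi c_j}{\omega}.$$

Summing over the updates and using (3),

$$-d\log\omega\le\Phi-\Phi_0\le-(1+\gamma/3)\,d\log(\omega/n).$$

Thus $\log\omega\le4\gamma^{-1}\log n$. After $t$ updates, (3) also gives $(1+\gamma/2)^t\le\omega^m$. The claim follows from $\log(1+\gamma/2)\ge\gamma/3$. □

The second lemma shows that at least half of each cost reduction goes to the true support. This is where the constant four enters the upper bound.

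**Lemma 2.4.** *Let $\eta\in(0,1]$ and $\gamma=\eta/24$. Suppose $A$ has $\mathrm{RNSP}((4+\eta)k,p)$ with $p\le\eta r/12$. On entering Step 5, let*

$$a=\sum_{j\in S}(1-c_j),\qquad b=\sum_{j\notin S}(1-c_j),\qquad f=\frac{\sum_{j\notin S}c_jw_j}{\langle c,w\rangle}.$$

*If $b\le a$, then $f\le1/2$.*

*Proof.* Assume $f>0$. The scores are homogeneous of degree $-1$ in $w$, so we may normalize $\langle c,w\rangle=1$. Then $s_j\le(1+\gamma)dc_j$ for all $j$.

Write $\mathrm{orth}(\tilde Y)=\tilde YQ$, and put $G=\tilde A^*\tilde YQ$ and $W=\mathrm{diag}(w)$. Row $j$ of $G$ has squared norm $s_j$ and vanishes if $j\in L$. Since $\tilde AW\tilde A^*$ is the orthogonal projection onto $\mathrm{col}(PA)$,

$$G^*WG=I_d,\qquad G^*XQ=I_d,\qquad \tilde A(WG-XQ)=0 .$$

The last identity says that the columns of $A(WG-XQ)$ lie in $\mathrm{col}(A_L)$. By altering only the rows of $WG-XQ$ indexed by $L$, we obtain a matrix $H$ with $AH=0$ and $G^*H=0$.

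Let $F=\mathrm{supp}(w)\setminus S$ and $\Theta=\sum_{j\in F}w_jG_{(j)}^*G_{(j)}$. Then

$$0\preceq\Theta\preceq I_d,\qquad \Theta=-G_{(S)}^*H_{(S)},\qquad \mathrm{tr}\,\Theta=d-\sum_{j\in S}w_js_j\ge d(f-\gamma).\tag{4}$$

Set $\lambda=((2+\eta)k-a)/f$. Define

$$v_j=2\ \text{ on }S,\qquad v_j=1\ \text{ on }L\setminus S,\qquad v_j=\frac{\lambda w_j}{1+\lambda w_j}\ \text{ elsewhere}.$$

For $j\notin S$ we have $v_j\le(1-c_j)+\lambda c_jw_j$. Therefore $\|v\|_1\le2k+b+\lambda f\le(4+\eta)k$. For every $y\in\mathbb R^d$, the vector $Hy$ lies in $\mathcal K_v$, and

$$\|Hy\|_v^2-\|Hy\|_2^2=\lambda^{-1}y^*\Theta y-\tfrac12\|H_{(S)}y\|_2^2 .$$

By the RNSP, this is nonnegative on a subspace of $\mathbb R^d$ of codimension at most $p$. Let $\Pi$ be the orthogonal projection onto that subspace and let $t=\mathrm{tr}(\Theta\Pi)$. Then $\|H_{(S)}\Pi\|_F^2\le2t/\lambda$. By (4) and Cauchy–Schwarz, $t\le\|G_{(S)}\|_F\sqrt{2t/\lambda}$. Since $\|G_{(S)}\|_F^2\le(1+\gamma)d(k-a)$,

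$$d(f-\gamma)-p\le t\le(1+\gamma)\,d\,\frac{2(k-a)}{(2+\eta)k-a}\,f\le(1+\gamma)\,d\,\frac{2f}{2+\eta}.$$

As $d\ge r$, we get $\eta f/(2+\eta)\le2\gamma+p/r\le\eta/6$. Hence $f\le1/2$. □

To verify the RNSP we use three standard facts [15, 16, 17].

* **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$, and its median is within $1$ of its mean. The vector is at distance at least $t$ from a given set of measure at least $1/2$ with probability at most $e^{-t^2/2}$.
* **(F2)** An $a\times b$ Gaussian matrix with $a\ge b$ has $\mathbb E\sigma_{\max}\le\sqrt a+\sqrt b$ and $\mathbb E\sigma_{\min}\ge\sqrt a-\sqrt b$.
* **(F3)** (Gordon's comparison.) If $A$ is Gaussian with $m$ rows, $K$ is a compact set of unit vectors, $\psi$ is continuous, and $g$ is a standard Gaussian vector, then
$$\mathbb E\min_{y\in K}\big(\|Ay\|_2-\psi(y)\big)\ge\sqrt m-1-\mathbb E\max_{y\in K}\big(\langle g,y\rangle+\psi(y)\big).$$

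The idea is that a matrix violating Gordon's bound in $q$ orthogonal directions is $\sqrt q$ times further from the typical matrices. This multiplies the exponent in the failure probability by $q$.

**Lemma 2.5.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $1\le M\le n$, let $p\ge0$ be an integer, and let $\epsilon\in(0,1)$. A Gaussian $A$ has $\mathrm{RNSP}(M,p)$ with probability at least $1-\epsilon$ if*

$$m\ge(1+\eta)M+C_\eta\left(1+\frac{M\log(en/M)+\log(1/\epsilon)}{p+1}\right).\tag{5}$$

*Proof.* Let $\theta\in(0,1/4]$ be small in terms of $\eta$. Put

$$q=\lfloor p/2\rfloor+1,\qquad M_1=(1+2\theta)M,\qquad R=(1-\theta)^{-1/2}.$$

Let $\mathcal V$ be the set of pairs $(u,N)$ with $u\in(\theta^2\mathbb Z_{\ge0})^n$, $N\in\mathbb Z_{\ge0}$, and $\|u\|_1+\theta N\le M_1$. Let $\Lambda$ be the number of vectors in $\mathbb Z_{\ge0}^{n+1}$ with sum at most $M_1/\theta^2$. Then $\Lambda$ bounds both $|\mathcal V|$ and the number of index sets of size at most $M_1/\theta$, and $\log\Lambda\le C_\theta M\log(en/M)$. Define

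$$s=\sqrt{2q^{-1}\log(2\Lambda/\epsilon)},\qquad \beta_N=\sqrt\theta\,\big(\sqrt N+\sqrt m+s\big).$$

*First event.* The maximum of $\|\Pi A_J\|_F$ over orthogonal projections $\Pi$ of rank at most $q$ is 1-Lipschitz in $A$ and is at most $\sqrt q\,\sigma_{\max}(A_J)$. By (F1) and (F2), with probability at least $1-\epsilon/2$,

$$\|\Pi A_J\|_F\le\sqrt q\,\big(\sqrt{|J|}+\sqrt m+s\big)\quad\text{for all such $\Pi$ and all }|J|\le M_1/\theta.\tag{6}$$

*Second event.* For $(u,N)\in\mathcal V$, let $B=\mathrm{supp}(u)$ and $K=\{y\in\mathbb R^B:\|y\|_2=1,\ \|y\|_u\le R\}$. When $K$ is nonempty, define the 1-Lipschitz function

$$\Psi_{u,N}(A)=\min_{y\in K}\Big(\|A_By\|_2-\beta_N\sqrt{R^2-\|y\|_u^2}\Big).$$

Cauchy–Schwarz gives $\langle g,y\rangle+\beta_N\sqrt{R^2-\|y\|_u^2}\le R(\sum_ju_jg_j^2+\beta_N^2)^{1/2}$. So (F3) yields

$$\mathbb E\Psi_{u,N}\ge\sqrt m-1-R\sqrt{\|u\|_1+\beta_N^2}\ge\sqrt m-1-R\sqrt{M_1}-R\sqrt\theta(\sqrt m+s).$$

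For small $\theta$ and large $C_\eta$, (5) makes this at least $s+1$. Thus $\{\Psi_{u,N}\ge s\}$ has measure at least $1/2$. By (F1), with probability at least $1-\epsilon/2$, every such pair admits a matrix $A'$ with

$$\Psi_{u,N}(A')\ge s,\qquad\|A-A'\|_F<s\sqrt q.\tag{7}$$

*The two events imply the RNSP.* Suppose it fails for some $v$. Then $\|z\|_v\le\|z\|_2$ on a subspace $E\subset\mathcal K_v$ of dimension $p+1\ge2q-1$. Let $B=\{j:v_j>\theta\}$. Obtain $u$ by rounding $v$ up to multiples of $\theta^2$ on $B$ and setting it to zero elsewhere, and let $N=\lceil\theta^{-1}\sum_{j\notin B}v_j\rceil$. Then $(u,N)\in\mathcal V$.

The restriction of $v/\theta$ to $B^c$ is a convex combination of indicators of sets of size at most $N$. By (6), $\sum_{j\notin B}v_j\|\Pi A_j\|_2^2\le q\beta_N^2$ for every $\Pi$ of rank at most $q$. Hence the matrix $[\sqrt{v_j}A_j]_{j\notin B}$ has at most $q-1$ singular values above $\beta_N$. So $E$ has a $q$-dimensional subspace $E'$ on which

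$$\|A_Bz_B\|_2=\|A_{B^c}z_{B^c}\|_2\le\beta_N\|z_{B^c}\|_v .$$

On $E$ we have $\|z_{B^c}\|_2^2\le\theta\|z\|_v^2\le\theta\|z\|_2^2$, and so $\|z\|_2\le R\|z_B\|_2$. In particular $z\mapsto z_B$ is injective on $E'$.

If $z\in E'$ and $y=z_B$ is a unit vector, then $\|y\|_u^2+\|z_{B^c}\|_v^2\le\|z\|_v^2\le R^2$. Thus $y\in K$ and $\|A_By\|_2\le\beta_N\sqrt{R^2-\|y\|_u^2}$. The matrix $A'$ in (7) must then satisfy $\|(A'-A)_By\|_2\ge s$. Summing squares over $q$ orthonormal choices of $y$ contradicts (7). □

We can now prove the recovery guarantee. It places no restriction on the relative sizes of $r\le k<m<n$ beyond (8).

**Theorem 2.6 (WRART Recovery).** *Let $\eta\in(0,1]$, $\epsilon\in(0,1)$, and let $A$ be Gaussian with*

$$m\ge(4+2\eta)\,k+C_\eta\,\frac kr\log\frac{en}{k\epsilon}.\tag{8}$$

*Run WRART with $\gamma=\eta/24$ and $I=\{1,\dots,\min(n,16m)\}$. With probability at least $1-\epsilon$, the following hold simultaneously for all $X$ with at most $k$ nonzero rows and any number of columns.*

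1. *WRART runs in polynomial time and is a selection algorithm making $O(\eta^{-2}km\log n)$ selections.*
2. *$\mathrm{rank}(\hat X-X)<r$.*
3. *If every set of at most $r$ nonzero rows of $X$ is linearly independent, then $\hat X=X$. In particular, all of $\mathcal X(k,r)$ is recovered.*

*Proof.* Apply Lemma 2.5 with $M=(4+\eta)k$, $p=\lfloor\eta r/12\rfloor$, slack $\eta/5$, and failure probability $\epsilon/2$. This gives the hypothesis of Lemma 2.4.

If $n\le16m$, then $I$ is trivially a starting set. Otherwise, (F1) and (F2) give $A_IA_I^*\succeq4mI_m$ and $\max_j\|A_j\|_2^2\le4m$, except with probability $(n+1)e^{-m/2}\le\epsilon/2$. Again $I$ is a starting set. Almost surely, every $2k+1$ columns of $A$ are independent.

Initially $a=b=0$. Step 5 increases $a$ and $b$ in the ratio $(1-f):f$, so Lemma 2.4 shows inductively that $b\le a$. Hence $|L\setminus S|\le b\le a\le k$ and $|L\cup S|\le2k$ at all times. Each round enlarges $L$, so there are at most $2k$ rounds.

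The score function in (2) depends only on $Y$ and the selected columns, and unselected columns have $c_j=1$. Each maximization in Step 4 therefore takes one selection. The starting set is selected with a constant $\phi$. Independence of every $2k+1$ columns gives $L\subset T\subset L\cup S$, so Step 6 takes at most $2k$ selections. Lemma 2.3 now proves the first claim.

The matrix $PA_{S\setminus L}$ is injective. At termination we thus have $\mathrm{rank}\,X_{(S\setminus L)}=\mathrm{rank}(PY)<r$. If $X_{(S\setminus L)}y=0$, then $Xy$ is supported in $T$, and so $\hat Xy=Xy$. This proves the second claim.

Under the hypothesis of the third claim, the rank bound forces $|S\setminus L|<r$, so $X_{(S\setminus L)}$ has independent rows. Then $\mathrm{col}[A_L\ \ Y]=\mathrm{col}(A_{L\cup S})$. Hence $T=L\cup S$ and $\hat X=X$. □

## 3. Hiding the Support with Fewer than $4k$ Measurements

Throughout this section $k\to\infty$, and

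$$m/k\to\mu\in(1,4),\qquad k^2/n\to0,\qquad\log k\le r\le k^{1/7},\qquad D=\lfloor k/r^2\rfloor.\tag{9}$$

"With high probability" means with probability tending to one.

### 3.1. A Quietly Planted Target

We give $A_S$ a block of $r$ singular values near $\sqrt k$ and align $X$ with it. Each support column then has score about $r$, like every other column. When $\mu<4$, these singular values fall inside the bulk of the spectrum, and we show that $A$ remains essentially Gaussian. The strategy of quiet planting is borrowed from [18, 19], where it is applied to certification problems.

Take the following independent matrices:

* $U_0\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{k\times r}$, uniformly distributed with orthonormal columns;
* $\Omega$, the Gram matrix of the columns of a $k\times r$ Gaussian matrix;
* $G$ and $G'$, Gaussian of size $m\times k$.

With $\tau^2=1/r$ and $\sigma^2=1-\tau^2$, set

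$$B^0=U_0\Omega^{1/2}V^*+(I-U_0U_0^*)\,G\,(I-VV^*),\qquad B=\sigma B^0+\tau G',\qquad Y=BV.\tag{10}$$

Later $B$ will become $A_S$ and $V$ will become $X_{(S)}$. The first lemma compares $B$ with a Gaussian matrix.

**Lemma 3.1.** *There is an event $\mathcal E_1$ of high probability such that the measure $\Pr(B\in\cdot\,,\ \mathcal E_1)$ is at most $e^D$ times the Gaussian law.*

*Proof.* The randomly ordered squared singular values of an $a\times b$ Gaussian matrix, $a\ge b$, have density [20]

$$f_{a,b}(x)=\frac1{Z_{a,b}}\prod_ix_i^{\frac{a-b-1}2}e^{-\frac{x_i}2}\prod_{i<j}|x_i-x_j|,\qquad Z_{a,b}=2^{\frac{ab}2}\prod_{j=1}^b\frac{\Gamma(1+\frac j2)\,\Gamma(\frac{a-b+j}2)}{\Gamma(\frac32)}.$$

The squared singular values of $B^0$ form two independent groups, $\lambda\sim f_{k,r}$ and $\xi\sim f_{m-r,k-r}$. Let

$$\mathcal R=\frac{f_{k,r}(\lambda)\,f_{m-r,k-r}(\xi)}{f_{m,k}(\lambda,\xi)},\qquad\mathcal E_1=\{\mathcal R\le e^D\}.$$

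The law of $B^0$ restricted to $\mathcal E_1$ is invariant under left and right orthogonal transformations, as is the Gaussian law. The required domination therefore holds for $B^0$. It passes to $B$ because $B^0\mapsto\sigma B^0+\tau G'$ preserves the Gaussian law. It remains to show that $\mathcal E_1$ has high probability.

With high probability, all $\lambda_i=(1+o(1))k$ and all $\xi_j\le10k$. Stirling's formula then gives

$$\log\mathcal R=\sum_{i=1}^r\Big[\frac m2(\log m-1)+\frac{2k-m}2\log\lambda_i-\sum_j\log|\lambda_i-\xi_j|\Big]+O(r^2\log k).\tag{11}$$

Put $a=m-r$ and $b=k-r$. Let $\varrho$ be the Marchenko–Pastur probability law on $[(\sqrt a-\sqrt b)^2,(\sqrt a+\sqrt b)^2]$. For $x$ in this interval, its logarithmic potential is given by the standard equilibrium identity (see [21])

$$b\int\log|x-y|\,d\varrho(y)=\frac b2\log(ab)+\frac{x-a-b}2-\frac{a-b}2\log\frac xa.\tag{12}$$

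Because $\mu<4$, we have $(\sqrt\mu-1)^2<1$, so every $\lambda_i$ lies in this interval. This is where the constant four enters the lower bound.

The Kolmogorov distance between $\varrho$ and the empirical law of $\xi$ is $O(k^{-1/2})$ in probability, since $a/b\to\mu>1$ [22]. We also have $|\lambda_i-\xi_j|\ge1/k$ for all $i,j$ with high probability. Indeed, $\mathrm{tr}\,\Omega\sim\chi^2_{kr}$ is independent of $(\Omega/\mathrm{tr}\,\Omega,\ \xi)$, and its logarithm has density $O(\sqrt{kr})$. So the probability that $|\log\lambda_i-\log\xi_j|\le4/k^2$ for some pair is $O(r^{3/2}k^{-1/2})=o(1)$.

The function $y\mapsto\log\max(|\lambda_i-y|,1/k)$ dominates $\log|\lambda_i-y|$, agrees with it at each $\xi_j$, and has total variation $O(\log k)$ on $[0,10k]$. Integration by parts gives, with high probability and for all $i$,

$$\sum_j\log|\lambda_i-\xi_j|\ge b\int\log|\lambda_i-y|\,d\varrho(y)-\sqrt k\log^2k .$$

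Replacing $(a,b)$ by $(m,k)$ on the right of (12) changes it by $O(r\log k)$. Substitution into (11) yields

$$\log\mathcal R\le\frac k2\sum_{i=1}^r\Big(\log\frac{\lambda_i}k-\frac{\lambda_i}k+1\Big)+O(r\sqrt k\log^2k).$$

Each summand is nonpositive, and $r\sqrt k\log^2k=o(D)$ by (9). □

The second lemma shows that a few columns of $B$ reveal little, even when $Y$ is known.

**Lemma 3.2.** *There is an event $\mathcal E_2$ of high probability with the following property. For each fixed integer $a\ge2$ there is a constant $\kappa_a$ such that, for large $k$ and all $T\subset\{1,\dots,k\}$ with $|T|=t\le D$, the measure $\Pr((B_T,Y)\in\cdot\,,\ \mathcal E_2)$ has a density $\ell_T$ with respect to the product of the Gaussian law and the law of $Y$. Under that product law, $\mathbb E\,\ell_T^a\le\kappa_a^t$.*

*Proof.* We use one Gaussian integral. If $\Delta$ is symmetric with eigenvalues $\delta_i$ and $\|\Delta\|\le1/(2\alpha)$, where $\alpha\ge2$, then

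$$\int\left(\frac{d\mathcal N(0,I+\Delta)}{d\mathcal N(0,I)}\right)^{\alpha}d\mathcal N(0,I)=\prod_i\Big[(1+\delta_i)^{\alpha-1}\big(1-(\alpha-1)\delta_i\big)\Big]^{-1/2}\le e^{C_\alpha\|\Delta\|_F^2}.\tag{13}$$

Note that $Y=\sigma U_0\Omega^{1/2}+\tau G'V$ is a function of $\zeta=(U_0,\Omega,G'V)$, and that $\zeta$ is independent of $V$. Let $\mathcal E_2$ be the event that

$$\max_i\|V_{(i)}\|_2^2\le10r/k\qquad\text{and}\qquad\|Y/\sqrt k-\sigma U_0\|\le3/\sqrt r.$$

The matrix $V\Omega^{1/2}$ is Gaussian, $\Pr(\chi^2_r\ge8r)\le e^{-2r}\le k^{-2}$, and $\|\Omega^{1/2}/\sqrt k-I\|=O(\sqrt{r/k})$ with high probability. Also $\|G'V\|\le(\sqrt\mu+o(1))\sqrt k$ with high probability. Thus $\mathcal E_2$ has high probability.

Fix $\zeta$ satisfying the second inequality. Then $\Delta=YY^*/k-\sigma^2U_0U_0^*$ has rank at most $2r$ and norm at most $7/\sqrt r$. In particular $\|\Delta\|\to0$ and $\|\Delta\|_F^2\le98$. From

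$$B=YV^*+\big[\sigma(I-U_0U_0^*)G+\tau G'\big](I-VV^*)$$

we see that $B_T$ has the conditional law of

$$YZ^*+(I-\sigma^2U_0U_0^*)^{1/2}\,\Xi,\tag{14}$$

where $Z=V_{(T)}$ and, given $Z$, the $m$ rows of $\Xi$ are i.i.d. $\mathcal N(0,I_t-ZZ^*)$.

Compare this with an *ideal* law in which $\sqrt kZ$ and $\Xi$ are independent Gaussian matrices. The true density of $Z$, on $\|Z\|<1$, is [23]

$$\pi^{-tr/2}\prod_{j=0}^{r-1}\frac{\Gamma(\frac{k-j}2)}{\Gamma(\frac{k-t-j}2)}\ \det(I-Z^*Z)^{(k-t-r-1)/2}.$$

The constant is at most $(k/2\pi)^{tr/2}$, and $\det(I-Z^*Z)\le e^{-\|Z\|_F^2}$. So the true density is at most $\exp((t+r+1)\|Z\|_F^2/2)$ times the ideal one.

On $\mathcal E_2$ we have $\|Z\|_F^2\le10tr/k\le10/r$. Since $t\le k/r^2$, both $(t+r+1)\|Z\|_F^2$ and $m\|ZZ^*\|_F^2$ are $O(t)$. Apply (13) to each row of $\Xi$. It follows that the law of $(Z,\Xi)$, restricted to $\|Z\|_F^2\le10tr/k$, has a density with respect to the ideal law whose $2a$-th moment is at most $e^{C_at}$.

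Under the ideal law, the columns of (14) are i.i.d. $\mathcal N(0,I+\Delta)$. Let $p_1$ be their joint density and $p_0$ the standard Gaussian density. Let $p$ be the conditional density of $B_T$ restricted to $\mathcal E_2$. Jensen's inequality gives $\int(p/p_1)^{2a}p_1\le e^{C_at}$. By Cauchy–Schwarz and (13),

$$\int\Big(\frac p{p_0}\Big)^ap_0\le\left(\int\Big(\frac p{p_1}\Big)^{2a}p_1\right)^{1/2}\left(\int\Big(\frac{p_1}{p_0}\Big)^{2a-1}p_0\right)^{1/2}\le\kappa_a^t .$$

For the remaining values of $\zeta$ the restricted measure is zero. Averaging over $\zeta$ given $Y$ and applying Jensen's inequality again completes the proof. □

### 3.2. Failure of Selection Algorithms and Low Degree Tests

Define the *planted law* $\mathbb P$ as follows. Condition (10) on $\mathcal E_1\cap\mathcal E_2$, whose probability we denote by $\pi_0=1-o(1)$. Choose an independent uniformly random injection $\iota:\{1,\dots,k\}\to\{1,\dots,n\}$ with image $S$. Set $A_{\iota(i)}=B_i$ and $X_{(\iota(i))}=V_{(i)}$. The other columns of $A$ are independent Gaussian vectors, and the other rows of $X$ are zero. Then $Y=AX$, $X^*X=I_r$, and $X\in\mathcal X(k,r)$ almost surely.

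Under the *null law* $\mathbb Q$, the matrix $Y$ has its law from (10) and $A$ is an independent Gaussian matrix. Almost surely under $\mathbb Q$, the system $AZ=Y$ has no $k$-row-sparse solution.

A function $f(A,Y)$ has *column degree* at most $D$ if it is a sum of functions in $L^2(\mathbb Q)$, each depending only on $Y$ and at most $D$ columns of $A$. This is the coordinate degree of Hopkins and Kunisky [24], with whole columns as coordinates. The class contains all polynomials of degree at most $D$.

**Theorem 3.3 (Hidden Support).** *Assume (9).*

1. *The law of $A$ under $\mathbb P$ is within total variation distance $o(1)$ of the Gaussian law.*
2. *If $\log k=o(r)$, then $\nu_X(A)\to1$ in $\mathbb P$-probability.*
3. *Fix $\beta>0$. With high $\mathbb P$-probability, a selection algorithm making $N\le n^{1-\beta}/k$ selections selects no element of $S$.*
4. *Uniformly over all $f$ of column degree at most $D$,*
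$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|=o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

*Proof.* Under $\mathbb P$, the density of $(B_T,Y)$ is at most $\ell_T/\pi_0$. Put $\kappa=\max(e,\kappa_2)$. Since $\mathbb P(J\subset S)\le(k/n)^{|J|}$,

$$\sum_{J\subset\{1,\dots,n\}}\kappa^{|J|}\,\mathbb P(J\subset S)^2\le e^{\kappa k^2/n}=1+o(1).\tag{15}$$

*Claim 1.* Let $h_\iota$ be the density of $A$ given $\iota$, relative to the Gaussian law. Take two injections whose images $S$ and $S'$ share $t$ indices. With expectations under the Gaussian law,

$$\mathbb E\,h_\iota h_{\iota'}=\mathbb E\big[\mathbb E(h_\iota\mid A_{S\cap S'})\ \mathbb E(h_{\iota'}\mid A_{S\cap S'})\big].$$

For $t\le D$, this is at most $\pi_0^{-2}\kappa^t$ by Lemma 3.2 and Cauchy–Schwarz. For $t>D$, Lemma 3.1 bounds it by $\|h_\iota\|_\infty\le e^D/\pi_0\le\pi_0^{-2}\kappa^t$. Now average over independent $\iota$ and $\iota'$, using $\kappa^t=\sum_{J\subset S\cap S'}(\kappa-1)^{|J|}$ and (15). The density of $A$ has second moment $1+o(1)$, which proves the claim.

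*Claim 2.* A Gaussian column independent of $Y$ has RART score distributed as $\chi^2_r$. For fixed $\theta\in(0,1)$, this lies outside $(1\pm\theta)r$ with probability at most $2e^{-r\theta^2/8}$. By Cauchy–Schwarz, the corresponding $\mathbb P$-probability for a planted column is $O(e^{-r\theta^2/16})$. Take a union bound over the $k$ planted columns.

*Claim 3.* Let $E_i$ be the event that the algorithm selects $\iota(i)$ when the other $k-1$ planted columns are withheld. Suppose the full run selects a planted column, and let $\iota(i)$ be the first. The full run and the reduced run then agree through that step, so $E_i$ occurs.

The event $E_i$ depends only on $(B_i,Y)$, on $\iota$, and on the unplanted columns. Suppose $(B_i,Y)$ had the product law of Lemma 3.2. The $n-k+1$ available columns would then be i.i.d., and $\iota(i)$ would be uniform among their indices, independently of the run. So $E_i$ would have probability at most $N/(n-k+1)$. By Hölder's inequality,

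$$\sum_{i=1}^k\mathbb P(E_i)\le\frac{k\,\kappa_a^{1/a}}{\pi_0}\left(\frac N{n-k+1}\right)^{1-1/a}=O\big(k^{1/a}n^{-\beta(1-1/a)}\big).$$

This tends to zero for any fixed integer $a>1+1/\beta$.

*Claim 4.* As in [24], apply the Efron–Stein decomposition to each summand of $f$, conditionally on $Y$, and regroup. This gives $f=\sum_{|J|\le D}f_J(A_J,Y)$. The terms are orthogonal under $\mathbb Q$, and $f_J$ integrates to zero in each column indexed by $J$. The identity also holds $\mathbb P$-almost surely, because the marginals involved are absolutely continuous by Lemma 3.2.

Given $\iota$, the $\mathbb P$-mean of $f_J$ vanishes unless $J\subset S$. Hence

$$|\mathbb E_{\mathbb P}f_J|\le\mathbb P(J\subset S)\,\pi_0^{-1}\kappa^{|J|/2}\|f_J\|_{L^2(\mathbb Q)}\qquad(J\ne\emptyset).$$

The density of $Y$ under $\mathbb P$ relative to $\mathbb Q$ is at most $1/\pi_0$. Therefore

$$|\mathbb E_{\mathbb P}f_\emptyset-\mathbb E_{\mathbb Q}f_\emptyset|^2\le(\pi_0^{-1}-1)\,\mathrm{Var}_{\mathbb Q}f_\emptyset .$$

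Cauchy–Schwarz and (15) give

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\big(\pi_0^{-2}e^{\kappa k^2/n}-1\big)\mathrm{Var}_{\mathbb Q}f.\qquad\square$$

Blind guessing meets the support after about $n/k$ selections. Claim 3 says that no selection rule improves on this by a power of $n$.

## 4. The Strong Phase Transition

The two analyses meet at the same constant.

**Theorem 4.1 (Strong Phase Transition).** *Let $k\to\infty$ with $n\ge k^4$, $\log n=o(r)$, $r\le k^{1/7}$, and $m/k\to\mu\in(1,\infty)$. Let $A$ be Gaussian.*

1. *If $\mu>4$, then with high probability WRART, with a fixed tolerance depending on $\mu$, recovers every $X\in\mathcal X(k,r)$ in polynomial time using $O(k^2\log n)=o(n^{2/3})$ selections.*
2. *If $\mu<4$, consider any selection algorithm making at most $n^{2/3}$ selections. With high probability there is an $X\in\mathcal X(k,r)$, with orthonormal columns and $\nu_X(A)=1-o(1)$, for which the algorithm selects no element of $\mathrm{rowsupp}(X)$.*

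*Proof.* For the first claim, choose $\eta\in(0,1]$ with $4+2\eta<\mu$ and apply Theorem 2.6 with $\epsilon=1/n$. The last term of (8) is $o(k)$.

For the second, (9) holds and $n^{2/3}\le n^{11/12}/k$. By Claims 2 and 3 of Theorem 3.3, such an $X$ exists with high probability when $A$ is drawn from $\mathbb P$. Its existence is a property of $A$ alone, so Claim 1 transfers it to the Gaussian law. □

**Remark 4.2.** Tests of low column degree change behavior at the same point. The quantity $\min_{V^*V=I_r}\|A_SV\|_F$ is 1-Lipschitz in $A$. It is also a lower bound for $\|A_S^*U\|_F$ whenever $U$ has $r$ orthonormal columns in $\mathrm{col}(A_S)$. By (F1), (F2), and a union bound over $S$, with high probability

$$\|A_S^*U\|_F\ge\sqrt r\,(\sqrt m-\sqrt k)-2\sqrt{k\log n}$$

for all such $S$ and $U$. Suppose $\mu>4$ and $\log n=o(r)$, and fix $\theta$ with $1<\theta<(\sqrt\mu-1)^2$. With high probability, every $X\in\mathcal X(k,r)$ produces a RART score above $\theta r$, while a $Y$ independent of $A$ produces none. The number of such scores has column degree one. So degree one detects every target above the threshold, whereas degree $k/r^2$ does not suffice below it.

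**Remark 4.3.** Claim 4 of Theorem 3.3 concerns a class of tests, and it is not a proof of hardness for all polynomial-time algorithms. Bounds of this type are standard evidence for such hardness [24], but there are known exceptions [25, 26]. The perturbation $\tau G'$ in (10) is included with one of these in mind. It removes the exact relation $\sum_{j\in S}(I-U_0U_0^*)A_jA_j^*U_0=0$, which is the kind of structure that lattice reduction exploits [25].

## 5. Conclusion

When the target may depend on the sensing matrix, the orthogonalized coherence no longer governs recovery. RART can fail with $\nu_X(A)\to1$ until $m$ is about $k^2/r$. Whitening and iteration bring the requirement down to $(4+o(1))k$ measurements once the rank is large compared with $\log n$. In the regime of Theorem 4.1 no selection algorithm improves the constant. Between $2k$ and $4k$ measurements there are perfectly conditioned targets which are uniquely determined by their measurements and invisible to greedy selection.

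The recovery guarantee also applies when $k$ and $m$ are proportional to $n$, where it covers every $k/m<1/4$ as $r\to\infty$. The lower bounds require $k^2=o(n)$ and $r\le k^{1/7}$. We make no claim that four is optimal for denser problems or for ranks comparable to $k$.
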